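# Subdifferential comparison of functions along a convex cone: exact conditions and counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ and $g$ be lower semicontinuous functions on a Banach space, with $g$ convex. Correa, Gajardo and Thibault proved that if the subdifferential of $f$ lies in $K^0+\partial g$, then the increments of $f$ along the cone $K$ are bounded by those of $g$, provided $K$ is open and a qualification condition holds. We determine when this comparison is valid along a nonzero direction $h$ of a closed convex cone $K$. Without qualification, it holds for all $f,g$ exactly when the face generated by $h$ has codimension at most one. It holds for all convex $f,g$ exactly when every section of $K$ by a closed subspace containing $h$ is normally compact. With the qualification, and in a weakly compactly generated space, it holds exactly when $K$ is normally compact. In particular, restrictions of subgradients to a nonzero closed subspace determine lower semicontinuous convex functions along that subspace if and only if it has finite codimension.

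*Keywords:* Subdifferential representation formula; Integration of subdifferentials; Cone decreasing property; Normal compactness; Face of a cone

## 1. Introduction

By the Moreau–Rockafellar integration theorem [16], two proper lower semicontinuous (lsc) convex functions on a Banach space $X$ with $\partial f\subset\partial g$ differ by a constant. Thibault and Zagrodny [18,19] removed the convexity of $f$ and allowed $\partial g$ to be enlarged by a ball. In a separate development, Clarke, Stern and Wolenski [6] characterized the decrease of a function along a cone $K$ by the inclusion of its proximal subdifferential in the negative polar $K^0$.

Correa, Gajardo and Thibault [7] combined these two kinds of results. They considered any operator $\delta f$ from which the Clarke subdifferential $\partial_Cf$ can be recovered by a representation formula, and the inclusion
$$\delta f(x)\subset K^0+\partial g(x)+\gamma\mathbb B_{X^*}\qquad\text{for all }x\in U,\tag{1.1}$$
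where $U$ is open and convex, $f$ is lsc, $g$ is lsc and convex, and $\gamma\ge0$. Their Theorem 3.4(b) deduces that
$$f(y)+g(x)\le f(x)+g(y)+\gamma\|y-x\|\tag{1.2}$$
for $x,y\in U$ with $y-x\in K$. It assumes that $K$ is open and that the asymptotic operator of $\partial g$ satisfies
$$-K^0\cap(\partial g)_\infty(x)\subset\{0\}\qquad\text{for all }x\in U.\tag{1.3}$$
Their proof uses (1.3) only to pass from $\delta f$ to $\partial_Cf$. In Hilbert spaces, their Proposition 3.4 treats primal lower nice functions $g$ and replaces openness by a compactness condition on $K^0$, which we call normal compactness of $K$. Its conclusion is local, and $\gamma$ is replaced by a larger constant.

Openness excludes proper subspaces, the positive cones of $\ell^p$ and $L^p[0,1]$ for $p<\infty$, and all boundary directions. No restriction on $K$ is needed when $g$ is finite and continuous [7, Theorem 3.4(a)], so one might expect these hypotheses to be removable. The later determination theorems known to us, such as [11,13,20], enlarge the class of functions or use subgradients of minimal norm. They do not treat (1.1) with a cone.

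We find the exact conditions. Let $K$ be a closed convex cone and $h\in K\setminus\{0\}$, and ask whether (1.1) implies (1.2) whenever $y-x\in\mathbb R_+h$.

- This holds for all $f$ and $g$ if and only if the face of $K$ generated by $h$ spans a subspace of codimension at most one.
- It holds for all convex $f$ and all $g$ if and only if $K\cap Z$ is normally compact in $Z$ for every closed subspace $Z\ni h$.
- Under (1.3), it holds whenever $K$ is sequentially normally compact. If $X$ is weakly compactly generated (WCG), for instance separable or reflexive, it holds for all such data if and only if $K$ is normally compact.

The positive results are valid on all of $U$, with the constant $\gamma$, for every representing operator $\delta f$. The first necessity statement rests on a three-dimensional construction. The other two rest on a convex function whose subdifferential, taken modulo $K^0$, is unchanged when a linear functional is added. For example, on $\ell^2$ with coordinates $x_0,x_1,\dots$, put
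$$f(x)=\sum_{n\ge1}\max\{2\sigma_n(x),-2^{-n}\sigma_n(x)\},\qquad \sigma_n(x)=4^nx_n+(-1)^nx_0-2.\tag{1.4}$$
Then $f$ and $g=f-x_0$ are lsc and convex, with the same dense domain. At every point, each subgradient of either function is dominated coordinatewise by a subgradient of the other. Yet $g-f$ strictly decreases on the segment from $0$ to $(1,0,0,\dots)$.

Section 2 reduces the comparison to a question on a line. Section 3 proves the sufficient conditions, and Sections 4 and 5 contain the two constructions. The characterizations and their consequences are collected in Section 6.

## 2. Representation formula and restriction to a line

Throughout, $X$ is a real Banach space and $K\subset X$ is a closed convex cone. We set
$$K^0=\{x^*\in X^*:\langle x^*,k\rangle\le0\ \ \forall k\in K\},\qquad K^+=-K^0.$$
We also write $p(x)$ for $\langle p,x\rangle$. Functions take values in $\mathbb R\cup\{+\infty\}$, so (1.2) needs proof only when $f(x)$ and $g(y)$ are finite.

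We use the following standard properties of the Clarke subdifferential of a lsc function (see [5]). It contains $0$ at a local minimizer, and it is the usual subdifferential $\partial$ for convex functions. It satisfies $\partial_C(f+\psi)\subset\partial_Cf+\partial_C\psi$ for locally Lipschitzian $\psi$. Its domain is dense in $\operatorname{dom}f$. The proximal subdifferential is denoted by $\partial_P$.

Let $\delta f\subset\partial_Cf$. Consider sequences with $x_k\to x$, $f(x_k)\to f(x)$ and $x_k^*\in\delta f(x_k)$. The set $\delta^Lf(x)$ consists of the weak\* limits of such sequences $x_k^*$. The set $\delta^L_\infty f(x)$ consists of the weak\* limits of sequences $\alpha_kx_k^*$ with $\alpha_k\to0^+$.

**Definition 2.1.** The operator $\delta f$ *represents* $\partial_Cf$ in $U$ if
$$\partial_Cf(x)\subset\overline{\operatorname{co}}^{\,w^*}\big(\delta^Lf(x)+\delta^L_\infty f(x)\big)\qquad\text{for all }x\in U.\tag{2.1}$$
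The data $(U,\gamma,f,\delta f,g)$ are *admissible* if $U$ is open and convex, $\gamma\ge0$, $f$ is lsc, $g$ is lsc and convex, and (2.1) and (1.1) hold.

Every operator satisfying the representation formula of [7, Definition 2.1] satisfies (2.1). This includes $\partial_Cf$ itself.

Admissibility has two immediate consequences. First, (2.1) makes $U\cap\operatorname{Dom}\delta f$ dense in $U\cap\operatorname{dom}f$. Hence, by (1.1),
$$U\cap\operatorname{dom}f\cap\operatorname{dom}g\ \text{ is dense in }\ U\cap\operatorname{dom}f.\tag{2.2}$$
Second, for $x\in U$, $x^*\in\delta f(x)$ and $w\in x+K$,
$$\langle x^*,w-x\rangle+g(x)\le g(w)+\gamma\|w-x\|.\tag{2.3}$$

Fix $h\in K\setminus\{0\}$ and $h^*\in X^*$ with $h^*(h)=1$, and put $\Pi x=x-h^*(x)h$. Our first lemma is a variant of the fuzzy sum rules with control on the size of subgradients (compare [3,10]).

**Lemma 2.1.** *Let $f$ be lsc, $\theta(t)=f(u+th)$ and $a\in\partial_P\theta(0)$. Then there are $x_k\to u$ and $x_k^*\in\partial_Cf(x_k)$ such that*
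$$\langle x_k^*,h\rangle\to a,\qquad\|x_k^*\|\,\|\Pi(x_k-u)\|\to0.$$

**Proof.** Assume $u=0$ and put $\varphi=f-ah^*+c(h^*)^2$. For $c$ large and a small closed ball $B$ centered at $0$, the function $\varphi$ is bounded below on $B$, and $\varphi(th)\ge\varphi(0)+t^2$ whenever $th\in B$. Ekeland's principle gives $x_k\in B$ that minimizes
$$\varphi+k\|\Pi\,\cdot\|+k^{-1}\|\cdot-x_k\|$$
on $B$ and satisfies
$$\varphi(x_k)+k\|\Pi x_k\|\le\varphi(0).\tag{2.4}$$
Thus $\Pi x_k\to0$, and $(x_k)$ is relatively compact. Each cluster point has the form $th$ with $\varphi(th)\le\varphi(0)$, so $x_k\to0$. Lower semicontinuity and (2.4) now give $k\|\Pi x_k\|\to0$.

For large $k$ the point $x_k$ is interior to $B$. The sum rule provides
$$x_k^*\in\partial_Cf(x_k)\cap\Big[\big(a-2ch^*(x_k)\big)h^*+k\Pi^*\mathbb B_{X^*}+k^{-1}\mathbb B_{X^*}\Big].$$
Since $\Pi h=0$ and $\|x_k^*\|=O(k)$, both limits follow. $\square$

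**Lemma 2.2.** *Let $\theta$ and $G$ be lsc on an open interval $I\supset[0,1]$, with $G$ convex and with $\theta(0)$ and $G(1)$ finite. Suppose that*
$$a(s-t)+G(t)\le G(s)\tag{2.5}$$
*whenever $t\in I$, $t<s\le1$, $G(s)<\infty$ and $a\in\partial_P\theta(t)$. Then $\theta(1)+G(0)\le\theta(0)+G(1)$.*

**Proof.** Recall that $\operatorname{Dom}\partial_P\theta$ is dense in $\operatorname{dom}\theta$. Recall also that $\theta(t)-ct$ is nonincreasing on any open interval where all proximal subgradients of $\theta$ are at most $c$ (see [6] or [7, Proposition 3.3]).

Take $s=1$ in (2.5). The density property shows that $0$ is in the closure of $\operatorname{dom}G$, so $G$ is finite on $]0,1]$. Since $G$ is bounded below near $0$, the proximal subgradients of $\theta$ are bounded above near $0$. Hence $\limsup_{t\downarrow0}\theta(t)\le\theta(0)$.

For $0<t<1$, (2.5) gives $a\le G'_+(t)$. As $G'_+$ is nondecreasing and right continuous,
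$$\theta(t')\le\theta(t)+G'_+(t')(t'-t)\qquad(0<t<t'<1).$$
Summing over finer and finer partitions gives $\theta(\beta)+G(\alpha)\le\theta(\alpha)+G(\beta)$ for $0<\alpha<\beta<1$. Let $\alpha\downarrow0$ and $\beta\uparrow1$. Convexity gives $\limsup G(\beta)\le G(1)$, and lower semicontinuity handles the left side. $\square$

**Definition 2.2.** Let the data be admissible. Let $u\in U\cap\operatorname{dom}f$ and $v\in U\cap\operatorname{dom}g$ satisfy $v=u+\tau h$ with $\tau>0$. A *lifting* for $(u,v)$ is a continuous map $w:V\cap\operatorname{dom}f\to X$, where $V\subset U$ is an open neighborhood of $u$, such that for some $\kappa\ge0$ and all $x'\in V\cap\operatorname{dom}f$,
$$w(x')\in x'+K,\qquad\|w(x')-v\|\le\kappa d(x'),\qquad g(w(x'))\le g(v)+\kappa d(x').$$
Here $d(x')=\|\Pi(x'-u)\|$.

**Proposition 2.1.** *Let the data be admissible, and let $x\in U\cap\operatorname{dom}f$ and $y\in U\cap\operatorname{dom}g$ be such that $y-x$ is a positive multiple of $h$. If every pair $(u,v)$ as in Definition 2.2 with $v\in y-\mathbb R_+h$ has a lifting, then (1.2) holds.*

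**Proof.** Let $w$ be a lifting for such a pair. By (2.3),
$$\langle x^*,w(x')-x'\rangle+g(x')\le g(v)+\kappa d(x')+\gamma\|w(x')-x'\|\tag{2.6}$$
for $x'\in V\cap\operatorname{dom}f$ and $x^*\in\delta f(x')$.

Weak\* convergent sequences are bounded, $w$ is continuous and $g$ is lsc. Therefore (2.6) also holds for $x^*\in\delta^Lf(x')$. Multiplying by $\alpha_k\to0^+$, and using that $g$ is locally bounded below, we obtain $\langle x^*,w(x')-x'\rangle\le0$ for $x^*\in\delta^L_\infty f(x')$. The set of $x^*$ satisfying (2.6) is convex and weak\* closed. By (2.1), it therefore contains $\partial_Cf(x')$.

Rescale $h$ so that $y=x+h$. On $I=\{t:x+th\in U\}$ define
$$\theta(t)=f(x+th),\qquad G(t)=g(x+th)+\gamma t\|h\|.$$
Take $t,s,a$ as in Lemma 2.2. Let $w$ be a lifting for $u=x+th$ and $v=x+sh$, and let $x_k,x_k^*$ be given by Lemma 2.1. With $t_k=h^*(x_k-u)\to0$, we have
$$w(x_k)-x_k=(s-t-t_k)h+\rho_k,\qquad\|\rho_k\|\le(\kappa+1)d(x_k).$$
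In particular $\langle x_k^*,\rho_k\rangle\to0$. Passing to the lower limit in (2.6) gives
$$a(s-t)+g(u)\le g(v)+\gamma(s-t)\|h\|.$$
This is (2.5), and Lemma 2.2 gives (1.2). $\square$

**Lemma 2.3.** *Let $(u,v)$ be as in Definition 2.2, and let $Z\ni h$ be a closed subspace with $U\cap\operatorname{dom}f\subset v+Z$. Suppose that $g$ is bounded above on a bounded closed convex set $C$ and that*
$$r\mathbb B_Z\subset C-v-K\quad\text{for some }r>0.$$
*Then $(u,v)$ has a lifting.*

**Proof.** The mapping $\Phi(z)=C\cap(v+z+K)$ has convex graph and nonempty closed convex values on $r\mathbb B_Z$. Let $\|z\|\le r/2$ and $\|z'-z\|=\mu r/2$ with $0<\mu\le1$. Then
$$(1-\mu)\Phi(z)+\mu\,\Phi\big(z+(z'-z)/\mu\big)\subset\Phi(z').$$
Since $C$ is bounded, $\Phi$ is lower semicontinuous on $(r/2)\mathbb B_Z$. Michael's theorem [12] gives a continuous selection $c(\cdot)$ there.

For $x'\in\operatorname{dom}f$ near $u$, put $z=\Pi(x'-u)\in Z$ and $\lambda=2\|z\|/r\le1$. Define
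$$w(x')=v+\lambda\big(c(z/\lambda)-v\big),$$
with $w(x')=v$ if $z=0$. Continuity and the two estimates follow from the boundedness of $C$, the upper bound for $g$ on $C$, and convexity. Finally $w(x')\in v+z+K$, so for $x'$ near $u$,
$$w(x')-x'\in\big(\tau-h^*(x'-u)\big)h+K\subset K.\qquad\square$$

## 3. Geometry of the cone and comparison of lsc functions

We now introduce the conditions on the cone.

**Definition 3.1.** For $h\in K$, put
$$L_K(h)=\{z\in X:h\pm\varepsilon z\in K\text{ for some }\varepsilon>0\}.$$
This is the linear span of the face generated by $h$. Its codimension is understood algebraically.

**Definition 3.2.** The cone $K$ is *normally compact* if there is a nonempty finite set $E\subset X$ such that
$$\|p\|\le\max_{e\in E}|p(e)|\qquad\text{for all }p\in K^+.\tag{3.1}$$
Equivalently, $0$ is not in the weak\* closure of $\{p\in K^+:\|p\|=1\}$. The cone is *sequentially normally compact* if this last set contains no weak\* null sequence.

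Normal compactness is equivalent to hypothesis (ii) of [7, Theorem 3.1 and Proposition 3.4]: either $K^0=\{0\}$, or $K^0=\mathbb R_+S$ for a weak\* compact set $S\not\ni0$. Indeed, under (3.1) one can take $S=\{p\in K^0:\max_E|p|=1\}$. Conversely, any such $S$ is bounded and misses a weak\* neighborhood of $0$. Geometrically, the condition says that $K$ has nonempty interior in its linear span, and that this span is closed and of finite codimension [2]. The relation with the sequential notion is studied in [8].

As in [7], $(\partial g)_\infty(x)$ is the set of weak\* limits of bounded nets $\alpha_jx_j^*$, where $\alpha_j\to0^+$, $x_j\to x$ and $x_j^*\in\partial g(x_j)$. In [7], condition (1.3) is written as an equality. The inclusion suffices here, and the examples with dense domain in Section 4 satisfy the equality.

**Theorem 3.1.** *Let the data be admissible and $h\in K\setminus\{0\}$. Assume one of the following:*

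(a) *$L_K(h)$ has codimension at most one;*

(b) *$f$ is convex, and $K\cap Z$ is normally compact in $Z$ for every closed subspace $Z\ni h$;*

(c) *$K$ is sequentially normally compact and (1.3) holds.*

*Then (1.2) holds for all $x,y\in U$ with $y-x\in\mathbb R_+h$.*

**Proof.** We may assume $x\ne y$, $x\in\operatorname{dom}f$ and $y\in\operatorname{dom}g$.

(a) The closed symmetric convex set $A=\{z:h\pm z\in K\}$ spans $L=L_K(h)$. Choose $b\notin L$, or $b=0$ if $L=X$. The set $A+[-1,1]b$ is closed, convex, symmetric and absorbing. By Baire's theorem it contains a ball $r\mathbb B_X$, and then $L\cap r\mathbb B_X\subset A$. It follows that $L$ is closed. Thus $L=\ker e$ for some $e\in X^*$, possibly zero, and
$$e(h)=0,\qquad h+(r\mathbb B_X\cap\ker e)\subset K.\tag{3.2}$$

Let $(u,v)$ be as in Definition 2.2. If $e(\cdot-v)$ takes a positive value on $\operatorname{dom}g$, choose a point $z_+\in\operatorname{dom}g$ where it does. Choose $z_-$ similarly for negative values. For $x'\in U\cap\operatorname{dom}f$, put $s=e(x'-v)=e(\Pi(x'-u))$. Set $w(x')=v$ if $s=0$, and
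$$w(x')=v+\frac{s}{e(z_\pm-v)}(z_\pm-v)\qquad\text{if }\pm s>0.$$
The required point $z_\pm$ exists by (2.2).

The map $w$ is continuous and satisfies the two estimates of Definition 2.2 near $u$. Moreover, $w(x')-x'$ belongs to $\ker e$ and tends to $\tau h$ as $x'\to u$. By (3.2), it belongs to $K$ for $x'$ near $u$. So $w$ is a lifting, and Proposition 2.1 applies.

(b) Let $D=U\cap\operatorname{dom}f\cap\operatorname{dom}g$, which is convex, and let $Z$ be the closed linear span of $D-y$. By (2.2), $U\cap\operatorname{dom}f\subset y+Z$. In particular $h\in Z$.

Choose $E\subset Z$ as in (3.1) for $K\cap Z$, and put
$$\Sigma=\{q\in(K\cap Z)^+:\max_E|q|=1\}\subset\mathbb B_{Z^*}.$$
This set is weak\* compact, and none of its elements vanishes on $D-y$. Hence there are $a_1,\dots,a_m\in D$ and $c>0$ with $\max_i|q(a_i-y)|\ge c$ on $\Sigma$.

Let $z\in D$ be the average of the $a_i$, and let $C=\operatorname{co}\{y,a_1,\dots,a_m\}$. The function $g$ is bounded above on $C$. For $0<t<1$, put
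$$x_t=(1-t)x+tz\in U\cap\operatorname{dom}f,\qquad y_t=(1-t)y+tz\in U\cap\operatorname{dom}g.$$
There is $\varepsilon>0$ with $y_t\pm\varepsilon(a_i-y)\in C$ for all $i$. Thus $\max_{C-y_t}q\ge\varepsilon c\|q\|$ for all $q\in(K\cap Z)^+$. Since $C-y_t-(K\cap Z)$ is closed and convex, separation in $Z$ gives
$$\varepsilon c\,\mathbb B_Z\subset C-y_t-K\subset C-v-K\qquad\text{for every }v\in y_t-\mathbb R_+h.$$
Lemma 2.3 and Proposition 2.1 give (1.2) for the pair $(x_t,y_t)$. Let $t\downarrow0$, using lower semicontinuity on the left side and convexity on the right.

(c) Fix $v\in U\cap\operatorname{dom}g$, and put
$$C=\{w:\|w-v\|\le1,\ g(w)\le g(v)+1\},\qquad A=C-v-K.$$
Suppose that $0$ is not interior to the closure of $A$. Separation gives unit vectors $p_n\in K^+$ with $p_n\le1/n$ on $C-v$. This sequence is not weak\* null, so it has a nonzero weak\* cluster point $p\in K^+$. Then $p\le0$ on $C-v$, and hence on $\operatorname{dom}g-v$ by convexity.

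Choose an $n^{-2}$-subgradient $y_n^*$ of $g$ at $v$, and let $\lambda_n=n(1+\|y_n^*\|)$. Then $y_n^*+\lambda_np$ is also an $n^{-2}$-subgradient at $v$. The Brøndsted–Rockafellar theorem [4] gives $v_n^*\in\partial g(v_n)$ with
$$\|v_n-v\|\le1/n,\qquad\|v_n^*-y_n^*-\lambda_np\|\le1/n.$$
So $v_n^*/\lambda_n\to p$, and $p\in(\partial g)_\infty(v)$. This contradicts (1.3).

The closure of $A$ therefore contains a ball $2r\mathbb B_X$. We remove the closure by the usual open mapping argument (compare [14]). By successive approximation, each $z\in r\mathbb B_X$ can be written as
$$z=\sum_{j\ge1}2^{-j}(c_j-v-k_j),\qquad c_j\in C,\ k_j\in K.$$
The series $\sum2^{-j}c_j$ converges to a point of $C$, so $\sum2^{-j}k_j$ converges to a point of $K$. Thus $r\mathbb B_X\subset A$. Lemma 2.3, with $Z=X$, and Proposition 2.1 finish the proof. $\square$

**Remark 3.1.** If $h$ is interior to $K$, then $L_K(h)=X$. So (a), applied to the closed convex hull of an open cone, contains [7, Theorem 3.4(b)] and shows that (1.3) is not needed there. For convex $g$, part (c) extends [7, Proposition 3.4] to all Banach spaces, without localization and without loss in $\gamma$.

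## 4. The case where normal compactness fails

We first extract a biorthogonal system, in the spirit of Johnson and Rosenthal [9].

**Lemma 4.1.** *Let $Z$ be a Banach space, and let $S$ be a subset of the unit sphere of $Z^*$ with $0$ in its weak\* closure. Let $a^*\in Z^*$, and let $(z_j)_{j\ge1}$ be a sequence in $Z$. Then there are $q_n\in S$ and $e_n\in\ker a^*$, $n\ge1$, such that*
$$q_m(e_n)=\delta_{mn},\qquad\|e_n\|\le6,\qquad|q_n(z_j)|\le4^{-n}\quad(j\le n).$$

**Proof.** We construct $q_n$ and auxiliary vectors $b_n$ by induction. Let $F_n=\operatorname{span}\{a^*,q_1,\dots,q_{n-1}\}$. Choose a finite set $E_n\subset\mathbb B_Z$ with $\max_{E_n}|\varphi|\ge\frac34\|\varphi\|$ for all $\varphi\in F_n$. Then choose $q_n\in S$ with
$$\max_{E_n}|q_n|<\tfrac16,\qquad|q_n(z_j)|\le4^{-n}\ (j\le n),\qquad|q_n(b_m)|\le2^{-n}\ (m<n).$$
If some $\varphi\in F_n$ satisfied $\|q_n-\varphi\|\le1/3$, we would have $\max_{E_n}|q_n|\ge\frac34\cdot\frac23-\frac13=\frac16$. Hence $\operatorname{dist}(q_n,F_n)>1/3$. This distance is the norm of $q_n$ on the common kernel of $F_n$. That kernel therefore contains a vector $b_n$ with $q_n(b_n)=1$ and $\|b_n\|\le3$.

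Define $T:\ell^1\to\ell^1$ by
$$(T\alpha)_m=q_m\Big(\sum_k\alpha_kb_k\Big)=\alpha_m+\sum_{k<m}\alpha_kq_m(b_k).$$
Then $\|T-I\|\le1/2$, so $\|T^{-1}\|\le2$. Take $e_n=\sum_k\alpha_kb_k$, where $T\alpha$ is the $n$th unit vector. $\square$

**Theorem 4.1.** *Let $h\in K\setminus\{0\}$ and $a^*\in X^*$. Suppose that $K\cap Z$ is not normally compact in $Z$ for some closed subspace $Z\ni h$.*

(a) *There is a lsc convex function $f:X\to[0,+\infty]$, finite on $[0,h]$, such that*
$$\partial(f+ta^*)(x)+K^0=\partial f(x)+K^0\qquad\text{for all }x\in X,\ t\in\mathbb R.\tag{4.1}$$

(b) *If $Z=X$ and $X$ is WCG, then $f$ can be chosen with dense domain. In that case $(\partial(f+ta^*))_\infty(x)=\{0\}$ for all $x$ and $t$.*

**Proof.** (a) Let $R=\{p|_Z:p\in K^+\}$. By the bipolar theorem, the weak\* closure of $R$ is $(K\cap Z)^+$. An inequality of the form (3.1) on $R$ would pass to this closure, because the norm is weak\* lsc. So $0$ is in the weak\* closure of $S=\{q\in R:\|q\|=1\}$.

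Rescale $a^*$ so that $|a^*(h)|\le1$, and apply Lemma 4.1 to $a^*|_Z$ with $z_1=h$. Choose $p_n\in K^+$ with $p_n|_Z=4^nq_n$, and set
$$u_n=4^{-n}e_n,\qquad\ell_n=p_n+(-1)^na^*,\qquad\varphi_n(s)=\max\{2s,-2^{-n}s\}.$$
Then $\ell_m(u_n)=\delta_{mn}$ and $0\le p_n(h)\le1$. Define
$$f(x)=\sum_{n\ge1}\varphi_n\big(\ell_n(x)-2\big).$$
The terms are nonnegative, continuous and convex, so $f$ is lsc and convex. On $[0,h]$ we have $-1\le\ell_n\le2$, and hence $f\le3$.

Let $x^*\in\partial f(x)$ and $c_n=\langle x^*,u_n\rangle$. Moving along $u_n$ changes only the $n$th term of $f$, so
$$c_n\in\partial\varphi_n\big(\ell_n(x)-2\big).$$
For all large $n$ we have $|c_n|\le6\cdot4^{-n}\|x^*\|<2^{-n}$. Away from zero the slopes of $\varphi_n$ are $2$ and $-2^{-n}$, so $\ell_n(x)=2$ for these $n$.

Fix such an $n$. For $z\in X$, put $s=\ell_n(z-x)$. Since $0\le1+c_n\le2$, we have $\varphi_n(s)\ge(1+c_n)s$. Therefore
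$$\begin{aligned}f(z)&=f(z-su_n)+\varphi_n(s)\\&\ge f(x)+\langle x^*,z-x\rangle-c_ns+\varphi_n(s)\\&\ge f(x)+\langle x^*+\ell_n,z-x\rangle.\end{aligned}$$
Thus $x^*+\ell_n\in\partial f(x)$, and so $x^*+(-1)^na^*\in\partial f(x)+K^0$.

Both parities of $n$ are available. The convex set $\partial f(x)+K^0$ is therefore stable under translation by $\pm a^*$, and hence by all of $\mathbb Ra^*$. This proves (4.1).

(b) The dual ball of a WCG space is an Eberlein compact [1]. In such a compact, every point in the closure of a set is the limit of a sequence from that set. So we may replace $S$ by a weak\* null sequence contained in it. Let $N$ be the common kernel of this sequence.

The space $X/N$ is WCG and has a countable separating family of functionals. A weakly compact set generating it is thus weakly metrizable, so $X/N$ is separable. In Lemma 4.1 we can therefore choose $(z_j)$, with $z_1=h$, so that $\bigcup_j(z_j+N)$ is dense.

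For $z\in z_j+N$, the sequence $\ell_n(z)$ is bounded. Hence the points
$$z^{(m)}=z-\sum_{n\ge m}\big(\ell_n(z)-2\big)u_n$$
are well defined and converge to $z$. They satisfy $\ell_n(z^{(m)})=2$ for $n\ge m$, so they lie in $\operatorname{dom}f$. This proves density.

Finally, let $g=f+ta^*$ and $p\in(\partial g)_\infty(x)$. Multiply the subgradient inequality at $x_j$ by $\alpha_j$ and pass to the limit. This gives $p(z-x)\le0$ for all $z\in\operatorname{dom}g$, so $p=0$. Conversely, $0\in(\partial g)_\infty(x)$ because $\operatorname{Dom}\partial g$ is dense. $\square$

The function (1.4) is this construction for the positive cone of $\ell^2$, with $h=(1,0,\dots)$, $a^*(x)=x_0$ and $q_n(x)=x_n$.

**Remark 4.1.** Take $a^*(h)=1$ and $g=f-ta^*$. By (4.1), the data $(X,\gamma,f,\partial f,g)$ are admissible for every $\gamma\ge0$. However,
$$f(sh)+g(0)-f(0)-g(sh)=ts\qquad(0<s\le1).\tag{4.2}$$
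For $t>\gamma\|h\|$, inequality (1.2) thus fails in every neighborhood of $0$. Since $t$ is arbitrary, increasing $\gamma$ does not help. In particular, the conclusion of [7, Proposition 3.4] fails, for suitable convex $f$ and $g$, for every nonzero closed convex cone that violates its hypothesis (ii).

## 5. The case of faces of codimension at least two

The second construction lies in a three-dimensional section. The next lemma extracts what is needed from the cone, whether it has an edge along $h$ or is only slightly curved there.

**Lemma 5.1.** *Let $h\in K\setminus\{0\}$ and $\operatorname{codim}L_K(h)\ge2$. There is a three-dimensional subspace $Z$, with coordinates $(t,u,s)$ in which $h=(1,0,0)$, such that $R=\{p|_Z:p\in K^+\}$ contains functionals*
$$p_n(t,u,s)=\eta_nt+2^n(u-r_ns),\qquad n\ge1,$$
*with $0\le\eta_n\le\frac12$, $r_1\ge1$ and $r_{n+1}\ge2r_n$.*

**Proof.** Choose a plane $W$ with $W\cap L_K(h)=\{0\}$, and let $Z=\mathbb Rh\oplus W$. For $w\in W\setminus\{0\}$, no inequality $|p(w)|\le c\,p(h)$ with $c>0$ holds on $R$, since it would give $h\pm w/c\in K$. So there are unit vectors $p_n\in R$ with
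$$p_n(w)\ne0,\qquad p_n(h)/|p_n(w)|\to0.\tag{5.1}$$
Their cluster points belong to $N=\{p\in\operatorname{cl}R:p(h)=0\}$. Hence $N\ne\{0\}$.

We claim that there are a basis $w,w'$ of $W$ and $p_n\in R$ such that, for large $n$,
$$p_n(w)>0,\qquad\frac{p_n(h)}{p_n(w)}\to0,\qquad-\frac{p_n(w')}{p_n(w)}\to+\infty.\tag{5.2}$$

If $N$ spans a line, choose $w\in W\setminus\{0\}$ annihilated by $N$. Take a subsequence in (5.1) converging to some $\nu\in N$. After a further extraction and a possible change of sign of $w$, we have $p_n(w)>0$. Any $w'\in W$ with $\nu(w')=-1$ gives (5.2).

Otherwise $N$ contains independent elements $\nu$ and $\mu$. Choose $w,w'\in W$ with $\nu(w)=\mu(w')=0$, $\mu(w)=1$ and $\nu(w')=-1$. Any $p_n\in R$ within distance $n^{-2}$ of $\nu+\mu/n$ give (5.2).

Use the coordinates $th+uw+sw'$, and put $r_n=-p_n(w')/p_n(w)$. Pass to a subsequence on which the conditions on $r_n$ hold and $p_n(h)/p_n(w)\le2^{-n-1}$. Finally, rescale so that $p_n(w)=2^n$. $\square$

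The supremum of the $p_n$ will play the role of the classical convex function $u^2/s$, which is discontinuous relative to its domain [15, Section 10].

**Theorem 5.1.** *Let $h\in K\setminus\{0\}$ and $\operatorname{codim}L_K(h)\ge2$. There are a lsc function $f$ and a lsc convex function $g$ on $X$, finite on $[0,h]$ and with domains in a three-dimensional subspace, such that*
$$\partial_Cf(x)\subset K^0+\partial g(x)\qquad\text{for all }x\in X,\tag{5.3}$$
*while $f(h)=f(0)$ and $g(h)<g(0)$.*

**Proof.** We first work in the space $Z$ of Lemma 5.1, with the norm $|t|+|u|+|s|$.

(I) *The functions.* Put
$$M=\sup_{n\ge1}p_n,\qquad\omega(s)=\sum_{n\ge1}n\min\{r_ns,2^{2-n}\}\quad(s\ge0).$$
The function $\omega$ is continuous, concave and nondecreasing, with $\omega(0)=0$. Moreover,
$$\omega'_+(s)\ge nr_n\quad\text{whenever }r_ns<2^{2-n}.\tag{5.4}$$
In particular, $\omega'_+(s)\to+\infty$ as $s\downarrow0$.

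Let $H=\{(t,u,s):0\le t\le1,\ s\ge0\}$. Near a point with $s>0$, we have $p_n\to-\infty$ uniformly, so $M$ is locally the maximum of finitely many $p_n$. The same holds relative to $H$ near a point with $s=0$ and $u<0$. At points with $s=0$ and $u>0$, we have $M=+\infty$.

Let $f=g=+\infty$ outside $H$. On $H$, define
$$g=\max\{1-t,M\}-\omega(s),\qquad f=\begin{cases}g-2\min\{M,1\}&\text{on }H\setminus[0,h],\\-1&\text{on }[0,h].\end{cases}$$
The function $g$ is lsc and convex, with $g(0)=1$ and $0\le g(h)\le\frac12$.

On $H\setminus[0,h]$ we have $f=\Psi(t,M)-\omega(s)$, where
$$\Psi(t,m)=\max\{1-t,m\}-2\min\{m,1\}.$$
For $t\in[0,1]$, the function $\Psi(t,\cdot)$ has slopes at most $-1$ to the left of $1$, has slope $1$ to the right, and satisfies $\Psi(t,1)=-1$. Thus $f\ge-1-\omega(s)$ on $H$, which gives lower semicontinuity at the points of $[0,h]$. At a point of $H$ with $s=0$ and $u>0$, both $M$ and $f$ tend to $+\infty$. At the remaining points of $H$, the function $f$ is continuous relative to $H$. So $f$ is lsc.

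(II) *The inclusion where $s>0$.* Near such a point, $f=g+\psi$ with $\psi=-2\min\{M,1\}$. The function $\psi$ is locally Lipschitzian and piecewise affine, and its gradients are among $0$ and finitely many $-2p_n$. The sum rule gives
$$\partial_Cf(x)\subset\partial g(x)-R.\tag{5.5}$$

(III) *Emptiness of $\partial_Cf$ where $s=0$.* In finite dimensions, $\partial_Cf(x)$ is the closed convex hull of the sum of the limiting and singular limiting proximal subdifferentials [17]. So it suffices to show that the limiting proximal subdifferential is empty where $s=0$. We show that proximal subgradients tend to infinity in norm as $s\downarrow0$, and that there are none where $s=0$.

Let $\xi\in\partial_Pf(x)$, where $x=(t,u,s)$ and $s>0$. Let $n$ be the least index with $p_n(x)=M(x)$. The direction $d=(0,r_n,1)$ satisfies $p_n(d)=0$ and $p_m(d)\le0$ for $m\ge n$. So $M(x+\varepsilon d)=M(x)$ for small $\varepsilon>0$. As $\|d\|\le2r_n$, this gives
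$$\|\xi\|\ge\frac{\omega'_+(s)}{2r_n}.\tag{5.6}$$

We claim that $\|\xi\|\ge n/2$ if $n\ge2$. If $M(x)\ne1$, move $u$ in the direction that brings $M$ towards $1$. Then $f$ decreases at rate at least $2^n$, which proves the claim. If $M(x)=1$, the relations $p_n(x)=1$ and $p_{n-1}(x)\le1$ give
$$r_ns<u\le r_{n-1}s+2^{1-n}.$$
Since $r_{n-1}\le r_n/2$, it follows that $r_ns<2^{2-n}$. Now (5.4) and (5.6) prove the claim.

Consequently, if $\|\xi\|\le j$ for an integer $j\ge1$, then $n\le2j$ and $\omega'_+(s)\le2jr_{2j}$. This keeps $s$ away from zero.

Now let $x\in\operatorname{dom}f$ have $s=0$. If $u<0$, then
$$f(t,u,\varepsilon)-f(x)\le O(\varepsilon)-\omega(\varepsilon).$$
Since $\omega(\varepsilon)/\varepsilon\to+\infty$, we get $\partial_Pf(x)=\emptyset$.

If $u=0$, put $s_n=2^{2-n}/r_n$. The continuous function $M(t,\cdot,s_n)$ is at most $\frac12$ at $0$ and at least $1$ at $5\cdot2^{-n}$. So $M=1$ at some point $x_n=(t,u_n,s_n)$ with $0\le u_n\le5\cdot2^{-n}$. Then
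$$\|x_n-x\|\le9\cdot2^{-n},\qquad f(x_n)-f(x)=-\omega(s_n)\le-4n\,2^{-n}.$$
Again $\partial_Pf(x)=\emptyset$. Thus (5.5) holds at every point of $Z$.

(IV) *Extension to $X$.* Extend $f$ and $g$ by $+\infty$ outside $Z$. This does not change the Clarke–Rockafellar derivative of $f$ in directions belonging to $Z$. So every $x^*\in\partial_Cf(x)$ restricts to a Clarke subgradient of $f|_Z$. By (5.5), there is $p\in K^+$ with $(x^*+p)|_Z\in\partial(g|_Z)(x)$. Then $x^*+p\in\partial g(x)$, which is (5.3). $\square$

## 6. Characterization of the cones

We say that admissible data satisfy the *comparison along $h$* if (1.2) holds for all $x,y\in U$ with $y-x\in\mathbb R_+h$.

**Theorem 6.1.** *Let $K$ be a closed convex cone in a Banach space $X$, and let $h\in K\setminus\{0\}$.*

(a) *All admissible data satisfy the comparison along $h$ if and only if $\operatorname{codim}L_K(h)\le1$.*

(b) *All admissible data with $f$ convex satisfy it if and only if $K\cap Z$ is normally compact in $Z$ for every closed subspace $Z\ni h$.*

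(c) *When $X$ is WCG, all admissible data with (1.3) satisfy it if and only if $K$ is normally compact. This remains true if $f$ is required to be convex.*

*Each condition is already necessary for $U=X$, $\delta f=\partial_Cf$ and any one fixed $\gamma\ge0$.*

**Proof.** Sufficiency is Theorem 3.1. For necessity in (a), multiply the functions of Theorem 5.1 by a large positive constant. This preserves (5.3) and violates (1.2) at $(x,y)=(0,h)$. Necessity in (b) and (c) follows from Theorem 4.1 and (4.2). $\square$

Outside WCG spaces we have only the sufficient condition of Theorem 3.1(c) for data satisfying (1.3). We do not know whether it is necessary there.

**Corollary 6.1.** *Let $K\ne\{0\}$. All admissible data satisfy (1.2) for all $x,y\in U$ with $y-x\in K$ if and only if $\dim X\le2$ or $K$ contains a closed hyperplane through the origin.*

**Proof.** In either of the two cases, $\operatorname{codim}L_K(h)\le1$ for every $h\in K\setminus\{0\}$.

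Otherwise $\dim X\ge3$ and $K^0$ contains two independent functionals. Choose a three-dimensional subspace $Z$ on which they remain independent and with $K\cap Z\ne\{0\}$. The largest subspace contained in $K\cap Z$ has dimension at most one. If it is a line, let $h$ span it. If it is $\{0\}$, let $h$ generate an extreme ray of $K\cap Z$. In both cases $L_K(h)\cap Z=\mathbb Rh$, so $\operatorname{codim}L_K(h)\ge2$. Theorem 6.1(a) gives the result. $\square$

For subspaces, we obtain the exact range of a partial integration theorem.

**Corollary 6.2.** *Let $Y\ne\{0\}$ be a closed subspace of a Banach space $X$. Consider the implication*
$$\partial_Cf(x)|_Y\subset\partial g(x)|_Y\ \ \forall x\in X\quad\Longrightarrow\quad f(y)+g(x)=f(x)+g(y)\ \text{ whenever }y-x\in Y.$$

(a) *It holds for all lsc $f$ and all lsc convex $g$ if and only if $\operatorname{codim}Y\le1$.*

(b) *It holds for all lsc convex $f$ and $g$ if and only if $\operatorname{codim}Y<\infty$. This remains true if the inclusion is replaced by equality.*

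**Proof.** The hypothesis is (1.1) with $K=Y$ and $\gamma=0$, and the conclusion is (1.2) in both directions. We have $L_Y(h)=Y$ for every $h\in Y$. By (3.1), a closed subspace is normally compact exactly when its annihilator is finite dimensional, and this property passes to sections. Apply Theorem 6.1, and use (4.1) for the last assertion. $\square$

**Example 6.1.** The three conditions of Theorem 6.1 are distinct, and each of them can fail.

- Along an edge of $\mathbb R^3_+$, condition (a) fails and condition (b) holds.
- The Lorentz cone of an infinite-dimensional Hilbert space has nonempty interior, so condition (c) holds. Condition (b) fails at each boundary point $h\ne0$, because the supporting hyperplane at $h$ meets the cone in a ray.
- The positive cones of $c_0$, $\ell^p$ and $L^p[0,1]$, $1\le p<\infty$, span the space and have empty interior. Hence condition (c) fails, and there are convex counterexamples satisfying (1.3) along every nonzero direction of these cones.
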